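# On the Price of Per-Round Feasibility in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic primal-dual algorithms for constrained online convex optimization (COCO) attain regret $O(\sqrt V)$, where $V$ is the gradient variation, with a constant number of constraint evaluations and Jacobian-vector products per round. They satisfy the constraints only in the long run. We determine what it costs to be feasible in every round with the same kind of access, allowing only logarithmic dependence on the number of constraints. For deterministic algorithms, the minimax regret over $T$ rounds is $\tilde\Theta(T^{3/10}V^{1/5})$ for all $1\le V\le T$. The upper bound holds for smooth convex constraints and needs no knowledge of $T$ or $V$. The lower bound holds for linear losses and linear constraints, so long-term constraints are polynomially easier than per-round constraints for deterministic algorithms. For linear constraints, randomization removes this price: one oracle call per round gives feasibility with certainty and regret $\tilde O(\sqrt V)$ with high probability.

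## 1 Introduction

In COCO, a learner repeatedly selects a point $x_t$, suffers a convex loss $f_t(x_t)$, and competes with the best point of
$$\mathcal X=\{x\in\mathcal X_0: g_i(x)\le 0,\ i\in[m]\}.$$
Projecting onto $\mathcal X$ is expensive when there are many constraints. For this reason, [Mahdavi *et al.*, 2012] proposed to control only the sums $\sum_t g_i(x_t)$. A primal-dual algorithm can do so by evaluating $\boldsymbol g=(g_1,\dots,g_m)$ and one Lagrangian gradient per round. With optimism, such algorithms achieve constant long-term violation and regret $O(\sqrt V)$, where $V$ measures how much the loss gradients change [Qiu *et al.*, 2023; Zhang *et al.*, 2025].

For worst-case regret, the relaxation turned out to be unnecessary. Given a strictly feasible point, one constraint subgradient per round yields $O(\sqrt T)$ regret with no violation at all [Hutchinson and Alizadeh, 2025]. Such methods work with the nonsmooth function $\max_i g_i$, and their guarantees do not improve when the losses change slowly. This leaves a basic question:

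*Is the long-term relaxation needed for gradient-variation regret, and if so, what is the price of feasibility in every round?*

| Algorithm | Regret | Violation | Type |
|---|---|---|---|
| [Qiu *et al.*, 2023; Zhang *et al.*, 2025] | $O(\sqrt V)$ | $O(1)$, long-term | deterministic |
| [Hutchinson and Alizadeh, 2025] | $O(\sqrt T)$ | none | deterministic |
| Proposition 1 | $O(\sqrt V)$ | $\ln m+O(1)$, long-term | deterministic |
| **Theorem 1** | $\tilde O(T^{3/10}V^{1/5})$ | none | deterministic |
| **Theorem 2** | $\Omega(T^{3/10}V^{1/5})$ | none | every deterministic algorithm |
| **Theorem 3** (linear $\boldsymbol g$) | $\tilde O(\sqrt V)$ | none | randomized |

Table 1: Guarantees with $O(1)$ oracle calls per round, for $1\le V\le T$. The constants in the first row can grow polynomially with $m$.

We answer the question up to logarithmic factors for deterministic algorithms, and for all algorithms when the constraints are linear.

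- **Algorithm design.** Feasible-COCO spreads one approximate projection over a block of rounds and uses optimism to compensate for the delay. Its deterministic version is always feasible and has regret $\tilde O(T^{3/10}V^{1/5})$. To our knowledge, no bound below $\sqrt T$ was known in this model, even for bounded $V$.
- **A matching lower bound.** No deterministic algorithm does better by more than logarithmic factors. Recovering regret $\tilde O(\sqrt V)$ takes $\tilde\Theta((T/V)^{1/3})$ calls per round, whereas two calls suffice for long-term constraints.
- **The power of randomization.** For linear constraints, one Gaussian query per round builds a preconditioner that serves all later projections. The regret then falls to $\tilde O(\sqrt V)$, even against adaptive losses.

### 1.1 Related Work

**Optimism.** Gradient-variation bounds originate in [Chiang *et al.*, 2012]; see also [Rakhlin and Sridharan, 2013]. Our outer update is a delayed version of the optimistic step in [Zhang *et al.*, 2025], and we use their trajectory-dependent variation. Treating delay through optimism follows [Flaspohler *et al.*, 2021]. Holding a decision fixed while an offline method runs appears in [Madden *et al.*, 2021].

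**Hard constraints.** [Mhammedi, 2022] obtains feasibility by retracting toward an interior point, a device we reuse. [Guo *et al.*, 2022] bound violation without cancellation, but solve a convex program involving the constraints in each round. [Lekeufack and Jordan, 2024] give optimistic bounds on such violation in terms of prediction errors for the gradient of the clipped constraint. They note that this does not give polylogarithmic violation for fixed constraints in general. Lower bounds for linear minimization oracles [Weibel *et al.*, 2026] concern a different access model.

**Matrix-vector complexity.** For offline $\ell_2$–$\ell_1$ matrix games, the deterministic complexity is $\tilde\Theta(\epsilon^{-2/3})$ products [Kornowski and Shamir, 2025; Karmarkar *et al.*, 2026]. The exponent in Lemma 3 corresponds to this rate and is not new. Our proof of that lemma covers nonlinear constraints and returns the certificate needed online. It combines the orthogonal-gradient argument of [Nemirovsky and Yudin, 1983] with the second-order correction of [Cesa-Bianchi *et al.*, 2007]. Our lower bound uses resisting-oracle chains as in [Nemirovsky, 1992]. The new difficulty is to keep planting fresh chains among polynomially many constraints. Lemma 4 combines sketch preconditioning [Pilanci and Wainwright, 2016] with relative smoothness [Lu *et al.*, 2018].

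## 2 Constrained Online Convex Optimization

The constraints are fixed in advance. Let $J(x)$ be the Jacobian of $\boldsymbol g$. One **oracle call** takes $x,e\in\mathbb R^d$ and $p\in\mathbb R^m$ and returns
$$\boldsymbol g(x),\qquad J(x)e,\qquad J(x)^\top p .$$
Automatic differentiation provides these at a constant multiple of the cost of evaluating $\boldsymbol g$. For linear constraints they are matrix-vector products.

In round $t$, the learner selects $x_t\in\mathcal X_0$ and then observes $f_t$. It may make $q\ge1$ oracle calls during the round. We define regret, long-term violation and hard violation by
$$\mathcal R(t)=\max_{u\in\mathcal X}\sum_{s\le t}\big(f_s(x_s)-f_s(u)\big),\quad \mathcal V(t)=\max_i\sum_{s\le t}g_i(x_s),\quad \mathcal H(t)=\sum_{s\le t}\max_i[g_i(x_s)]^+ .$$
With $f_0:=f_1$, the gradient variation is
$$V_t=\sum_{s\le t}\Delta_s^2,\qquad \Delta_s=\|\nabla f_s(x_s)-\nabla f_{s-1}(x_s)\| .$$
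Unmarked norms are Euclidean, and $P_E$ is the orthogonal projection onto a subspace $E$. The constants in the following assumptions are normalized by rescaling.

**Assumption 1.** $\mathcal X_0$ is the unit ball of $\mathbb R^d$.

**Assumption 2.** On $\mathcal X_0$, each $f_t$ is convex, $\|\nabla f_t\|\le1$, and $\nabla f_t$ is 1-Lipschitz.

**Assumption 3.** Each $g_i$ is convex on $\mathbb R^d$ with 1-Lipschitz gradient, and $\|\nabla g_i\|\le1$ on $\mathcal X_0$.

**Assumption 4.** The learner knows $\hat x\in\mathcal X_0$ and $\delta\in(0,1]$ such that $g_i(\hat x)\le-\delta$ for all $i$.

Assumption 3 concerns each constraint separately, so it hides no dependence on $m$. Unlike [Zhang *et al.*, 2025], we take $\mathcal X_0$ to be a ball and the Slater point to be known.

We write $\ell=1+\ln(m+2)$. Constants $C$ and those in $O(\cdot)$ depend only on $\delta$. The notation $\tilde O(\cdot)$ also hides logarithms of $m$, the time and the inverse failure probability. No upper bound depends on $d$.

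## 3 Feasible-COCO

We append two known constraints, $g_0\equiv0$ and $g_{m+1}(x)=(\|x\|^2-1)/2$, and put $\bar g=\max_{0\le i\le m+1}g_i$. Then $\mathcal X=\{\bar g=0\}$. After replacing $\hat x$ by $(1-\delta/2)\hat x$ and $\delta$ by $\delta/3$, Assumption 4 also holds for $g_{m+1}$.

**Definition 1.** Let $v\in\mathbb R^d$ and $\phi(u)=\frac12\|u-v\|^2$. A pair $(x,z)\in\mathcal X\times\mathbb R^d$ is an *$\varepsilon$-projection* of $v$ if
$$\phi(x)+\tfrac12\|u-z\|^2\le\phi(u)+\varepsilon\qquad\text{for all }u\in\mathcal X. \tag{1}$$

In particular, $\|x-z\|^2\le2\varepsilon$ and $\phi(x)\le\min_{\mathcal X}\phi+\varepsilon$. We play $x$ and take the next step from $z$. Separating these roles makes the error enter the regret as $\varepsilon$ rather than $\sqrt\varepsilon$.

The algorithm runs in epochs. An epoch starting in round $t_0$ sets $\bar T=t_0$ and $\bar V=1+V_{t_0-1}$. It ends after $\bar T$ rounds, or once the variation accumulated within it exceeds $\bar V$. Each completed epoch at least doubles $\bar T$ or $\bar V$. Since $V_t\le4t$, only $O(\ln 2t)$ epochs start by time $t$.

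> **Algorithm 1: Feasible-COCO (one epoch)**
>
> **Parameters:** block length $n$, accuracy $\gamma\in(0,1]$, and
> $$\eta=\frac{\delta}{1000\sqrt{n^3\bar V+\gamma n\bar T}},\qquad r=6\eta n,\qquad \varepsilon=\frac{\gamma r^2}{72}.$$
> **Initialization:** $\bar x_1=z_1=\hat x$, and $G_k=0$ for $k\le0$.
>
> **for** blocks $k=1,2,\dots$ of $n$ rounds **do**
> 1. Set $\theta_{k+1}=3G_{k-1}-2G_{k-2}$ and $v_{k+1}=z_k-\eta\theta_{k+1}$.
> 2. Play $\bar x_k$ throughout the block. Let $G_k$ be the sum of $\nabla f_t(\bar x_k)$ over its rounds.
> 3. Meanwhile, use the block's oracle calls to compute an $\varepsilon$-projection $(\bar x_{k+1},z_{k+1})$ of $v_{k+1}$.

The block length balances two costs. Delay inflates the variation to $n^3\bar V$, while inexact projections act as an additional variation $\gamma n\bar T$. Deterministically, $n$ calls achieve $\gamma=\tilde O(n^{-3})$, which leads to $n\approx(\bar T/\bar V)^{1/5}$. A random sketch collected over the preceding rounds achieves $\gamma=\tilde O(1/\bar T)$ with polylogarithmic $n$.

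**Remark 1.** We measure oracle complexity. Between calls, the projection routines solve explicit convex programs built from stored answers, and we assume these are solved exactly. Their arithmetic cost exceeds that of a primal-dual gradient step.

## 4 Main Results

**Theorem 1.** *Under Assumptions 1–4, deterministic Feasible-COCO with $q$ calls per round satisfies, for every $t$, $x_t\in\mathcal X$ and*
$$\mathcal R(t)=O\Big(\ell\ln(2t)\Big[\sqrt{1+V_t}+(t/q^3)^{3/10}(1+V_t)^{1/5}\Big]\Big).$$

**Theorem 2.** *Let $T\ge4$ and $1\le V\le T/q^3$. There are $d$ and $m$, polynomial in $T$, with the following property. For every deterministic algorithm with $q$ calls per round, some linear losses and linear constraints satisfy Assumptions 1–4 with $\delta=1/4$, have $V_T\le V$, and force*
$$\mathcal R(T)+\mathcal H(T)\ge\tfrac1{800}\,(T/q^3)^{3/10}V^{1/5}.$$

**Theorem 3.** *Let Assumptions 1–4 hold with $\boldsymbol g(x)=Ax-b$, and let $\beta\in(0,1)$. Randomized Feasible-COCO makes one call per round and always plays $x_t\in\mathcal X$. With probability at least $1-\beta$, simultaneously for all loss sequences and all $t$,*
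$$\mathcal R(t)=O\Big(\ln^4(\ell t)\sqrt{1+V_t}+\ln^3(2mt/\beta)\Big).$$

Theorems 1 and 2 match up to logarithms throughout the range of Theorem 2. For $V\le T$, regret $\Omega(\sqrt V)$ is unavoidable even with free projections, by the usual random-sign losses on $\Theta(V)$ rounds. Thus Theorem 3 is also optimal up to logarithms.

To compare with long-term constraints, we need a guarantee with logarithmic dependence on $m$. An entropic variant of the algorithm of [Zhang *et al.*, 2025] provides it.

**Proposition 1.** *Under Assumptions 1–4, given $V\ge\max\{1,V_T\}$, a deterministic algorithm with two calls per round has $\mathcal R(t)=O(\sqrt V)$ and $\mathcal V(t)\le\ln m+O(1)$ for all $t\le T$.*

For bounded variation, deterministic regret is therefore $O(1)$ under long-term constraints and $\tilde\Theta(T^{3/10})$ under per-round constraints.

### Regret Analysis

Note that $r\le\delta/144$. If $(\bar x_k,z_k)$ is an $\varepsilon$-projection, then
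$$\|v_{k+1}-\bar x_k\|\le\sqrt{2\varepsilon}+5\eta n\le r.$$
So each projection task comes with a feasible point within distance $r$.

**Lemma 1.** *If all pairs computed in an epoch are $\varepsilon$-projections, the regret on every prefix of that epoch is $O\big(\sqrt{n^3\bar V+\gamma n\bar T}\big)$.*

*Proof.* Fix $u\in\mathcal X$. Put $\bar x_0=z_0=\hat x$, $\theta_1=0$ and $d_k=\|\bar x_k-\bar x_{k-1}\|$. Expand (1) and use $d_k^2\le2\|\bar x_k-z_{k-1}\|^2+4\varepsilon$ to get
$$\eta\langle\theta_k,\bar x_k-u\rangle\le\tfrac12\|u-z_{k-1}\|^2-\tfrac12\|u-z_k\|^2-\tfrac14d_k^2+2\varepsilon. \tag{2}$$
Let $D_k=G_k-G_{k-1}$ and $W_k=D_k+2D_{k-1}$. Then $G_k-\theta_k=W_k-W_{k-1}$, $W_0=0$ and $\|W_k\|\le4n$. If the prefix contains $K$ complete blocks, summation by parts gives
$$\begin{aligned}\sum_{k\le K}\langle G_k-\theta_k,\bar x_k-u\rangle&=\langle W_K,\bar x_K-u\rangle-\sum_{k\le K}\langle W_{k-1},\bar x_k-\bar x_{k-1}\rangle\\&\le8n+18\eta\sum_{k\le K}\|D_k\|^2+\frac1{8\eta}\sum_{k\le K}d_k^2.\end{aligned} \tag{3}$$

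We have $\|D_1\|\le n$. For $k\ge2$, any two gradients observed in blocks $k-1$ and $k$ differ by at most $d_k+\sum\Delta_t$, where the sum runs over these two blocks. Hence $\|D_k\|^2\le2n^2d_k^2+4n^3\sum\Delta_t^2$. The variation within the epoch is at most $\bar V+4\le5\bar V$, so
$$\sum_{k\le K}\|D_k\|^2\le n^2+2n^2\sum_{k\le K}d_k^2+40n^3\bar V .$$
Sum (2), divide by $\eta$, and add (3). The coefficient of $\sum d_k^2$ is $36\eta n^2-1/(8\eta)\le0$. An incomplete block costs at most $2n$. By convexity, the regret is at most
$$2/\eta+\eta\gamma n\bar T+720\eta n^3\bar V+11n .$$
Substituting $\eta$ proves the claim. □

### Proof of Theorem 1

Fix a projection task: a point $v$ and a point $x^\circ\in\mathcal X$ with $\|x^\circ-v\|\le r\le\delta/144$. Let $x^\star$ minimize $\phi$ on $\mathcal X$, with value $\phi^\star$. Put
$$\Lambda=2r/\delta\le1/72,\qquad \Psi(y)=\phi(y)+\Lambda\bar g(y).$$

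**Lemma 2.** *For any $y\in\mathbb R^d$, one call yields a point $\pi(y)\in\mathcal X$ with $\phi(\pi(y))\le\Psi(y)$. Moreover, $\Psi(y)\ge\phi^\star+\frac12\|y-x^\star\|^2$.*

*Proof.* By convexity, $y'=\hat x+\frac{\delta}{\delta+\bar g(y)}(y-\hat x)$ is feasible. It satisfies $\|y-y'\|=\frac{\bar g(y)}\delta\|y'-\hat x\|\le2\bar g(y)/\delta$. Let $\pi(y)$ be whichever of $y'$ and $x^\circ$ is closer to $v$, and let $\rho\le r$ be its distance from $v$. Then
$$\phi(\pi(y))-\phi(y)\le\rho(\rho-\|y-v\|)\le r\|y-y'\|\le\Lambda\bar g(y).$$
Thus $\Psi\ge\phi^\star=\Psi(x^\star)$. The second claim follows from strong convexity. □

**Lemma 3.** *For $0<\varepsilon\le r^2/2$, a deterministic procedure computes an $\varepsilon$-projection with $O\big((\ell^2r^2/\varepsilon)^{1/3}\big)$ calls.*

*Proof.* We describe a stage that receives $\Gamma\le r^2$ and $x\in\mathcal X$ with $\phi(x)\le\phi^\star+\Gamma$. It returns a $(\Gamma/2)$-projection using $O((\ell^2r^2/\Gamma)^{1/3})$ calls. Starting from $x^\circ$ and $\Gamma=r^2$ and repeating proves the lemma, since the costs form a geometric series.

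*The potential.* For $0\le i\le m+1$, let $a_i=\nabla g_i(x)$ and $\hat g_i(y)=g_i(x)+\langle a_i,y-x\rangle$. Put $\sigma=\Gamma/(8\Lambda\ell)$. For a subspace $E$, define the 1-strongly convex function
$$\Phi_E(y)=\phi(y)+\Lambda\sigma\ln\sum_{i=0}^{m+1}\exp\Big(\frac{\hat g_i(y)}\sigma-\|P_Ea_i\|^2\Big).$$
Since $\|a_i\|\le1$ and $g_i(y)-\frac12\|y-x\|^2\le\hat g_i(y)\le g_i(y)$,
$$\Phi_E(u)\le\phi(u)+\tfrac\Gamma8\quad(u\in\mathcal X),\qquad \Phi_E(y)\ge\Psi(y)-\tfrac\Lambda2\|y-x\|^2-\tfrac\Gamma8\quad(y\in\mathbb R^d). \tag{4}$$
Lemma 2 gives $\frac12\|x-x^\star\|^2\le\Gamma$, and hence $\Psi(y)\ge\phi^\star-\Gamma+\frac14\|y-x\|^2$. Therefore
$$\Phi_E(x)\le\phi^\star+\tfrac98\Gamma,\qquad \Phi_E(y)\ge\phi^\star-\tfrac98\Gamma+\tfrac18\|y-x\|^2. \tag{5}$$

*The iteration.* Start with $E_0=\{0\}$, and set
$$y_s=\arg\min_{y\in x+E_s}\Phi_{E_s}(y),\qquad w_s=\nabla\Phi_{E_s}(y_s),\qquad E_{s+1}=E_s+\operatorname{span}(w_s).$$
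Optimality gives $w_s\perp E_s$, so the $w_s$ are pairwise orthogonal. The restriction of $\Phi_{E_s}$ to $x+E_s$ is determined by $\boldsymbol g(x)$ and the products $J(x)w_j$ for $j<s$. Also, $w_s=y_s-v+\Lambda\sum_ip_ia_i$, where $p$ is the vector of softmax weights at $y_s$. Each iteration thus costs two calls.

Let $F_s=\Phi_{E_s}(y_s)$. These values are nonincreasing, so (5) implies
$$\|y_s-x\|^2\le18\Gamma,\qquad F_0-F_s\le\tfrac94\Gamma. \tag{6}$$

*Progress in one iteration.* Suppose $w_s\ne0$. Put $e=w_s/\|w_s\|$, $c_i=\langle a_i,e\rangle$ and $\rho=\min\{\sigma/2,\|w_s\|\}$. Enlarging the subspace increases $\|P_Ea_i\|^2$ by $c_i^2$. The inequality $\exp(a-a^2)\le1+a$, valid for $|a|\le1/2$, gives
$$\exp(-\rho c_i/\sigma-c_i^2)\le1-\rho c_i/\sigma .$$
Consequently,
$$\begin{aligned}F_{s+1}\le\Phi_{E_{s+1}}(y_s-\rho e)&\le F_s-\rho\langle y_s-v,e\rangle+\tfrac{\rho^2}2-\Lambda\rho\sum_ip_ic_i\\&=F_s-\rho\|w_s\|+\tfrac{\rho^2}2\le F_s-\min\Big\{\tfrac{\sigma\|w_s\|}4,\tfrac{\|w_s\|^2}2\Big\}.\end{aligned}$$

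Run $2N$ iterations. By (6), at least $N$ of them decrease $F_s$ by at most $9\Gamma/(4N)$. Let $\bar w$ and $\bar y$ be the averages of $w_s$ and $y_s$ over $N$ such indices. Orthogonality yields
$$\|\bar w\|\le\max\Big\{\frac{72\Lambda\ell}{N^{3/2}},\frac{\sqrt{9\Gamma/2}}N\Big\}\le\frac{\sqrt\Gamma}{40}$$
for $N=\lceil C(\Lambda^2\ell^2/\Gamma)^{1/3}\rceil$ and large $C$. Here we used $\Lambda^2\ge\Gamma$.

*The certificate.* For $u\in\mathcal X$, inequality (4), strong convexity and $w_s\perp y_s-x$ give
$$\phi(u)+\tfrac\Gamma8\ge F_s+\langle w_s,u-x\rangle+\tfrac12\|u-y_s\|^2 .$$
Average over the chosen indices and put $z=\bar y-\bar w$. Using (6),
$$\phi(u)+\tfrac\Gamma8\ge F_{2N}+\tfrac12\|u-z\|^2+\langle\bar w,\bar y-x\rangle-\tfrac12\|\bar w\|^2\ge F_{2N}+\tfrac12\|u-z\|^2-\tfrac\Gamma8 .$$
Finally, (4), (6) and Lemma 2 give
$$F_{2N}\ge\Psi(y_{2N})-9\Lambda\Gamma-\tfrac\Gamma8\ge\phi(\pi(y_{2N}))-\tfrac\Gamma4 .$$
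Hence $(\pi(y_{2N}),z)$ is a $(\Gamma/2)$-projection. □

To prove Theorem 1, choose in each epoch
$$\nu=\max\big\{1,(\bar T/(q^3\bar V))^{1/5}\big\},\qquad\gamma=(q\nu)^{-3},\qquad n=\lceil C\ell^{2/3}\nu\rceil .$$
For large $C$, Lemma 3 needs at most $qn$ calls. Since $\gamma\bar T\le\nu^2\bar V$, Lemma 1 bounds the regret of the epoch by $O(\ell\nu^{3/2}\sqrt{\bar V})$. Here
$$\nu^{3/2}\sqrt{\bar V}=\max\big\{\sqrt{\bar V},\ (\bar T/q^3)^{3/10}\bar V^{1/5}\big\}.$$
Every epoch begun by time $t$ has $\bar T\le t$ and $\bar V\le1+V_t$. Summing over these epochs completes the proof. □

### Proof of Theorem 2

**The instance.** Write $x=(w,\xi)\in\mathbb R\times\mathbb R^{d-1}$. For a matrix $B$ with $M$ rows and operator norm at most one, take the $m=2M$ constraints
$$\tfrac12\big(\pm(B\xi)_i-w\big)\le0 .$$
Assumptions 3 and 4 hold with $\hat x=(\frac12,0)$ and $\delta=\frac14$. A call is answered by multiplying $B$ with two *right vectors* and $B^\top$ with one *left vector*. We treat each decision as a further *step*, whose right vector is its $\xi$-component. After padding, each round has $q+1$ steps. Set
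$$n=\big\lceil(T/(q^3V))^{1/5}\big\rceil,\quad K=\Big\lfloor\frac T{2n}\Big\rfloor\ge\frac T{4n},\quad N=2n(q+1),\quad\alpha=\frac1{6N^{3/2}},\quad\tau=\frac1{1000T},$$
and take $M=\lceil10NqT/\tau^2\rceil$ and $d=12qT$.

There are $K$ phases, each with $2n$ rounds and $N$ steps. Each phase has its own unit vector $u_0$. In its $j$-th round, the loss is
$$f_t(w,\xi)=\tfrac12\big(w-\alpha_t\langle u_0,\xi\rangle\big),\qquad\alpha_t=\alpha\min\{j,2n-j\}/n .$$
In any leftover rounds, $\alpha_t=0$. Since $\alpha_t$ vanishes at the end of each phase, consecutive gradients differ by at most $\alpha/n$. Thus $V_T\le T\alpha^2/n^2\le T/(q^3n^5)\le V$.

We build $B=\sum_kB_k$ while simulating the algorithm. Every answer will agree with the final matrix. Because the algorithm is deterministic, this produces a fixed instance.

**Fresh subspaces.** At the start of phase $k$, choose a subspace $R_k\subset\mathbb R^{d-1}$ of dimension $3N+1$, orthogonal to all earlier right vectors and to $R_1,\dots,R_{k-1}$. Our choice of $d$ leaves enough room.

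We next choose a subspace $L_k\subset\mathbb R^M$. Let $Y$ be spanned by all earlier left vectors and by $L_1,\dots,L_{k-1}$. Each $L_j$ will have dimension $2N$, so $\dim Y\le qT+2NK\le5qT$. The coordinate vectors satisfy $\sum_i\|P_Ye_i\|^2=\dim Y$. Let $Z$ be spanned by the $2N$ coordinate vectors with smallest $\|P_Ye_i\|$. Bounding the operator norm by the Frobenius norm gives
$$\|P_ZP_Y\|^2\le2N\cdot5qT/M\le\tau^2 .$$
Put $L_k=P_{Y^\perp}Z$, which has dimension $2N$. If $y=P_{Y^\perp}c$ with $0\neq c\in Z$, then
$$\|P_Zy\|\ge\frac{\langle y,c\rangle}{\|c\|}=\frac{\|y\|^2}{\|c\|}\ge\sqrt{1-\tau^2}\,\|y\|\ge\frac{\|y\|}2. \tag{7}$$
So $L_k$ is orthogonal to all past left vectors, yet its vectors are concentrated on $2N$ coordinates.

**A chain within the phase.** Fix a unit vector $u_0\in R_k$. At step $s\in[N]$, after seeing its vectors, choose:

- a unit vector $u_s\in R_k$ orthogonal to $u_0,\dots,u_{s-1}$ and to the right vectors of steps $1,\dots,s$;
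- a unit vector $o_s\in L_k$ orthogonal to $o_1,\dots,o_{s-1}$ and to the left vectors of steps $1,\dots,s$.

The dimensions of $R_k$ and $L_k$ permit these choices. Define
$$B_k=\tfrac12\sum_{j=1}^No_ja_j^\top,\qquad a_1=\frac{u_0}{\sqrt N}-u_1,\qquad a_j=u_{j-1}-u_j\quad(j\ge2).$$
The terms with $j>s$ vanish on the right and left vectors of step $s$. So do all blocks of later phases. Each call can therefore be answered consistently from the terms already chosen. Each $B_k$ has norm at most one. The $R_k$ are mutually orthogonal, as are the $L_k$, so $\|B\|\le1$.

**The learner's cost.** Let $(w,\xi)$ be played in phase $k$. Since $\xi\perp u_N$,
$$\langle u_0,\xi\rangle=\sqrt N\sum_j\langle a_j,\xi\rangle\le2N\|B_k\xi\| .$$
The vector $B\xi-B_k\xi=\sum_{j<k}B_j\xi$ lies in $Y$ and has norm at most one. By (7),
$$\sqrt{2N}\,\|B\xi\|_\infty\ge\|P_ZB\xi\|\ge\tfrac12\|B_k\xi\|-\tau .$$
Together these give $\langle u_0,\xi\rangle\le6N^{3/2}\|B\xi\|_\infty+4N\tau$. Hence
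$$f_t(x_t)+\max_i[g_i(x_t)]^+\ge\tfrac12\big(\|B\xi\|_\infty-\alpha_t\langle u_0,\xi\rangle\big)\ge-\tau/2 .$$
The same bound holds in leftover rounds.

**The comparator.** In phase $k$, the vector $\xi_k=u_0+N^{-1/2}\sum_{j\ge1}u_j$ satisfies $B\xi_k=0$ and $\|\xi_k\|^2=2$. Thus $\big(0,(2K)^{-1/2}\sum_k\xi_k\big)$ is feasible. The $\alpha_t$ sum to $\alpha n$ in each phase, so this point has total loss $-\frac12\alpha n\sqrt{K/2}$. Using $N\le4nq$ and $n\le2(T/(q^3V))^{1/5}$,
$$2\big(\mathcal R(T)+\mathcal H(T)\big)\ge\alpha n\sqrt{K/2}-T\tau\ge\frac{(T/q^3)^{3/10}V^{1/5}}{272}-\frac1{1000}.$$
Since $(T/q^3)^{3/10}V^{1/5}\ge1$, the theorem follows. □

### Proof of Theorem 3

Call a matrix $S$ with $m$ rows a *$\kappa$-sketch* of $A$ if
$$\big|\,\|S^\top\lambda\|-\|A^\top\lambda\|\,\big|\le\kappa\|\lambda\|_1\qquad\text{for all }\lambda\in\mathbb R^m. \tag{8}$$
We keep the projection task and notation of Lemma 2.

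**Lemma 4.** *Given a $\kappa$-sketch with $0<\kappa\le1$, one can compute a $(14\ell\kappa^2r^2/\delta^2)$-projection with $O(\ln^2(\ell/(\kappa r)))$ calls, using only values of $\boldsymbol g$ and products with $A^\top$. The returned decision is feasible even if (8) fails.*

*Proof. Smoothing.* Put $\sigma=2\kappa^2\Lambda$ and $h(y)=\Lambda\sigma\ln\sum_{i=0}^me^{g_i(y)/\sigma}$. Let $y^\star$ minimize $\phi+h$ on $\mathcal X_0$. For $u\in\mathcal X$,
$$\phi(u)+\Lambda\sigma\ell\ge\phi(u)+h(u)\ge\Psi(y^\star)+\tfrac12\|u-y^\star\|^2 .$$
On $\mathcal X_0$, the function $\Psi$ is 4-Lipschitz and $\frac12\|u-\cdot\|^2$ is 2-Lipschitz. It therefore suffices to find $z\in\mathcal X_0$ with $\|z-y^\star\|\le\kappa^2r^2$. Indeed, $(\pi(z),z)$ then satisfies (1) with error $\Lambda\sigma\ell+6\kappa^2r^2\le14\ell\kappa^2r^2/\delta^2$. Put $\zeta=\kappa^4r^4/9$.

*A fixed multiplier for the ball.* For $\mu\in[0,1]$, let $y(\mu)$ minimize $\phi+h+\frac\mu2\|\cdot\|^2$ on $\mathbb R^d$. Append a zero row, indexed by $0$, to $A$, $b$ and $S$. By convex duality, $y(\mu)=(v-A^\top\lambda^\star)/(1+\mu)$, where $\lambda^\star$ minimizes
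$$\chi(\lambda)=\frac{\|v-A^\top\lambda\|^2}{2(1+\mu)}+\langle b,\lambda\rangle+\sigma\mathcal E(\lambda),\qquad \mathcal E(\lambda)=\sum_i\lambda_i\ln\frac{\lambda_i}\Lambda,$$
over $\Sigma=\{\lambda\ge0:\sum_i\lambda_i=\Lambda\}$.

Let $\omega(\lambda)=\frac12\|S^\top\lambda\|^2+\sigma\mathcal E(\lambda)$, with Bregman divergence $D_\omega$. Cauchy–Schwarz gives $\sigma\,\xi^\top\nabla^2\mathcal E\,\xi\ge2\kappa^2\|\xi\|_1^2$ on the relative interior of $\Sigma$. Combining this with (8),
$$AA^\top\preceq2\nabla^2\omega,\qquad \tfrac14\nabla^2\omega\preceq\nabla^2\chi\preceq2\nabla^2\omega. \tag{9}$$
Starting from the uniform vector $\lambda^0$, iterate
$$\lambda^{j+1}=\arg\min_{\lambda\in\Sigma}\ \langle\nabla\chi(\lambda^j),\lambda\rangle+2D_\omega(\lambda,\lambda^j).$$
The entropy keeps the iterates positive. Each iteration costs two calls: one for $A^\top\lambda^j$ and one for $\boldsymbol g$ at $(v-A^\top\lambda^j)/(1+\mu)$. The three-point inequality and (9) give
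$$\begin{aligned}\chi(\lambda^{j+1})&\le\chi(\lambda^j)+\langle\nabla\chi(\lambda^j),\lambda^\star-\lambda^j\rangle+2D_\omega(\lambda^\star,\lambda^j)-2D_\omega(\lambda^\star,\lambda^{j+1})\\&\le\chi(\lambda^\star)+\tfrac74D_\omega(\lambda^\star,\lambda^j)-2D_\omega(\lambda^\star,\lambda^{j+1}).\end{aligned}$$
So $D_\omega(\lambda^\star,\lambda^j)$ contracts by a factor $7/8$ per iteration, from an initial value of at most $8\Lambda^2+\sigma\Lambda\ell=O(\ell)$. By (9), $\|A^\top(\lambda^j-\lambda^\star)\|^2\le4D_\omega(\lambda^\star,\lambda^j)$. Thus $O(\ln(\ell/\zeta))$ calls give a point $\tilde y(\mu)$ within distance $\zeta$ of $y(\mu)$.

*Searching for the multiplier.* Since $(1+\mu)y(\mu)=v-\nabla h(y(\mu))$, we have $\|y(\mu)\|\le2/(1+\mu)$. The optimality conditions then give $y^\star=y(\mu^\star)$ for some $\mu^\star\in[0,1]$, with $\|y^\star\|=1$ if $\mu^\star>0$. Adding the strong convexity inequalities for $\mu$ and $\mu'$ yields
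$$\|y(\mu)-y(\mu')\|^2\le\tfrac12(\mu-\mu')\big(\|y(\mu')\|^2-\|y(\mu)\|^2\big). \tag{10}$$
In particular, $y(\cdot)$ is 2-Lipschitz.

Bisect $[0,1]$. Move the left endpoint to the midpoint if $\|\tilde y\|>1$ there, and otherwise move the right endpoint. Stop at length at most $\zeta$, and let $\mu$ be the left endpoint. Then $\|y(\mu)\|\le1+3\zeta$, and either $\mu=0$ or $\|y(\mu)\|\ge1-\zeta$.

Apply (10) with $\mu'=\mu^\star$. Its right side is at most $\zeta$ if $\mu>\mu^\star$, and at most $4\zeta$ if $\mu<\mu^\star$. The projection $z$ of $\tilde y(\mu)$ onto $\mathcal X_0$ therefore satisfies $\|z-y^\star\|\le3\sqrt\zeta=\kappa^2r^2$.

All iteration counts are fixed beforehand, and $\pi(z)$ is feasible for every $z$. This proves the last claim. □

We use the Gaussian matrix deviation inequality [Liaw *et al.*, 2017]. Let $\Pi\in\mathbb R^{d\times Q}$ have independent standard Gaussian entries, and let $\mathcal T$ be a symmetric subset of the unit ball with Gaussian width $w(\mathcal T)$. Then, with probability at least $1-2e^{-a^2}$,
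$$\sup_{y\in\mathcal T}\big|\,\|\Pi^\top y\|-\sqrt Q\,\|y\|\,\big|\le C\,(w(\mathcal T)+a).$$

In each round, place a fresh standard Gaussian vector in the oracle's $e$-argument, which Lemma 4 does not use. After $Q$ rounds we know $S=A\Pi/\sqrt Q$. Take $\mathcal T=\{A^\top\lambda:\|\lambda\|_1\le1\}$, whose width is at most $\sqrt{2\ln2m}$, and $a^2=\ln(4Q^2/\beta)$. A union bound over $Q$ shows that, with probability at least $1-\beta$, every epoch with $t_0\ge2$ starts with a $\kappa$-sketch for
$$\kappa=C\sqrt{\ln(2mt_0/\beta)/t_0}.$$
This event does not involve the losses.

Set $\gamma=1008\,\ell\kappa^2/\delta^2$, so that the error in Lemma 4 equals $\varepsilon$. If $t_0=1$ or $\gamma>1$, play $\hat x$ throughout the epoch. Up to time $t$, such epochs occupy $O(\ell\ln(2mt/\beta))$ rounds.

Otherwise, run Algorithm 1 with $n=\lceil C'\ln^2(\ell t_0)\rceil$. Since $\bar V\le4t_0$, we have $r=\Omega((nt_0)^{-1/2})$. Lemma 4 then needs $O(\ln^2(\ell nt_0))$ calls, which is at most $n$ for a large constant $C'$. By Lemma 1, the epoch has regret
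$$O\Big(\ln^3(\ell t)\sqrt{1+V_t}+\ln(\ell t)\sqrt{\ell\ln(2mt/\beta)}\Big).$$
Summing over the $O(\ln2t)$ epochs completes the proof. □

### Proof of Proposition 1

Let $Q_t=\sum_{s\le t}\boldsymbol g(x_s)$, $\psi(Q)=\ln\big(1+\frac1m\sum_ie^{Q_i}\big)$ and $p_t=\nabla\psi(Q_t)$. Put $\Lambda=12\sqrt V/\delta$ and $\eta=1/(8\Lambda)$. Starting from $x_0=x_1=\hat x$ and $G_{-1}=G_0=0$, update
$$G_t=\nabla f_t(x_t)+\Lambda J(x_t)^\top p_t,\qquad x_{t+1}=\operatorname{Proj}_{\mathcal X_0}\big(x_t-\eta(2G_t-G_{t-1})\big).$$
Write $d_j=\|x_j-x_{j-1}\|$. The projection inequality and summation by parts, as in (2) and (3), show that for $s<t$ and $u\in\mathcal X_0$,
$$\sum_{j=s+1}^t\langle G_j,x_j-u\rangle\le O(\Lambda)+\sum_{j=s+1}^t\Big(\eta\|G_j-G_{j-1}\|^2-\frac{d_j^2}{4\eta}\Big).$$
We have $\|G_1\|\le2\Lambda$, and for $j\ge2$,
$$\|G_j-G_{j-1}\|^2\le3\Delta_j^2+12\Lambda^2d_j^2+3\Lambda^2\|p_j-p_{j-1}\|_1^2 .$$
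The Bregman divergence of $\psi$ is a Kullback–Leibler divergence, so Pinsker's inequality gives
$$\langle p_j,\boldsymbol g(x_j)\rangle\ge\psi(Q_j)-\psi(Q_{j-1})+\tfrac12\|p_j-p_{j-1}\|_1^2 .$$
Combining these bounds with the convexity of $f_j+\Lambda\langle p_j,\boldsymbol g\rangle$,
$$\sum_{j=s+1}^t\Big(f_j(x_j)-f_j(u)-\Lambda\langle p_j,\boldsymbol g(u)\rangle-\frac{\Delta_j^2}\Lambda\Big)+\Lambda\big(\psi(Q_t)-\psi(Q_s)\big)\le O(\Lambda). \tag{11}$$
Taking $s=0$ and $u\in\mathcal X$ gives $\mathcal R(t)=O(\Lambda+V/\Lambda)=O(\sqrt V)$.

For the violation, suppose $\psi(Q_t)>\ln2$, and let $s<t$ be the last time with $\psi(Q_s)\le\ln2$. Then $\|p_j\|_1\ge1/2$ for $s<j\le t$. With $u=\hat x$, each summand in (11) is at least $-2+\Lambda\delta/2-4\ge0$. Hence $\psi(Q_t)=O(1)$ in all cases, and $\mathcal V(t)\le\ln m+\psi(Q_t)\le\ln m+O(1)$. □

## 5 Conclusion

With many constraints and a constant number of oracle calls per round, feasibility in every round raises the deterministic gradient-variation regret from $\sqrt V$ to $T^{3/10}V^{1/5}$, up to logarithms. The long-term relaxation is therefore necessary for deterministic primal-dual methods to reach $\tilde O(\sqrt V)$ in this regime. For linear constraints, randomization makes it unnecessary.

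We have not determined the randomized rate for smooth nonlinear constraints, where a stored sketch becomes outdated as the Jacobian changes. It lies between $\Omega(\sqrt V)$ and the bound of Theorem 1.
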